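\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\Lt}{\mathcal{L}_2}
\newcommand{\Le}{\mathcal{L}_{2e}}
\newcommand{\RH}{\mathcal{RH}_\infty}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\sv}{\bar{\sigma}}

\title{Stabilization of Cascaded Two-Port Networked Systems:\\
A Short Proof of the Arcsine Condition\\ and Its One Boundary Exception}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the ``arcsine'' theorem of Zhao, Khong and Qiu. It characterizes the robust finite-gain stability of a linear plant and controller, each uncertain in the gap metric, that communicate through cascaded two-port networks with norm-bounded nonlinear uncertainties. We give a short, self-contained proof under the original hypotheses: the nominal loop is stable, the plant or the controller is strictly proper, and the perturbed loops are well-posed. Sufficiency follows from the triangle inequality for angles between truncated signals. It needs no homotopy and gives an explicit gain bound. Necessity follows from one rank-one construction that serves the plant, the controller and the channels alike. The original ``only if'' statement turns out to be false in one boundary configuration, in which all channels are ideal. We determine that configuration exactly and prove the theorem in every other case.
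\end{abstract}

\section{Introduction}

When a feedback loop is closed over a chain of relays, modeling errors in the plant and controller act together with the distortion and interference of every link. Zhao, Khong and Qiu \cite{ZKQ20} describe such a networked control system (NCS) by a finite-dimensional linear time-invariant (FDLTI) plant and controller, each lying in a gap ball, joined by two-port networks with nonlinear transmission operators $I+\Delta_k$. Their main theorem assigns to each uncertainty the arcsine of its radius. It states that the NCS is robustly stable exactly when these angles add up to less than the arcsine of the nominal stability margin.

The condition has a linear ancestry. Qiu and Davison \cite{QD92} obtained it for a loop without channels, and Zhao, Qiu and Gu \cite{ZQG20} for FDLTI channels. A linear time-varying version is given in \cite{YZQ21}. Nonlinear channels were treated in \cite{ZKQ17} by adding angles in $\Lt$. That paper has no plant or controller uncertainty, and it assumes that every finite-energy input produces finite-energy loop signals. To remove this assumption, \cite{ZKQ20} combines a calculus of conelike neighborhoods with a two-parameter homotopy, whose continuity rests on the incremental stability of the $\Delta_k$. It also imports three robust stability theorems: those of \cite{QD92} and \cite{GS97} for sufficiency, and that of \cite{ZQG20} for necessity. We know of no later proof.

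The main contribution of this study is a proof that uses neither the neighborhoods, nor the homotopy, nor any of the three theorems. The key is the point at which signals are truncated. We first deal with the gap uncertainties in $\Lt$, where they are linear. We then truncate, and only afterwards pass through the nonlinear channels. Each channel turns a truncated signal by at most $\arcsin\|\Delta_k\|$, and truncated signals always have finite energy, so nothing is left for a homotopy to prove. For necessity, we regard the two gap uncertainties as two additional channels and write down all the perturbations explicitly.

The construction also reveals a correction. The necessity argument in \cite{ZKQ20} asserts that the nominal closed-loop gain peaks at a finite frequency, which need not be so. We handle a peak at infinity by means of a delay. There remains one configuration, with ideal channels and equality in the condition, in which the stated equivalence is false. Everywhere else, and in particular whenever some channel is uncertain, we prove the theorem as stated.

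Several ingredients come from earlier work. Minimal angles between graphs are used in \cite{QD92,Sch92}. The reading of stability as a direct sum of graphs, and the persistence of that sum under gap perturbations, are classical \cite{Kato66,FGS93}. The angle bound for one channel appears, in $\Lt$, in \cite{ZKQ17,ZKQ20}. Separation of truncated graphs goes back to \cite{Zam66,Saf80,Teel96}. Angles between truncated signals underlie the hard scaled relative graphs of \cite{CKS25}, and \cite{BKAD26} avoids a homotopy by passing from $\Lt$ bounds to truncated ones for stable systems. The plan of destabilizing by rank-one perturbations interpolated at a worst frequency belongs to the linear theory \cite{QD92,Vin00,ZQG20}. We prove the forms of these ideas that we need.

Section~\ref{sec:pre} fixes the notation, and Section~\ref{sec:main} states the theorem. Section~\ref{sec:ex} illustrates the boundary case. The proof is in Section~\ref{sec:der}, and Section~\ref{sec:conc} concludes. The appendix, which the main proof does not use, shows that the exception cannot be made smaller.

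\section{Preliminaries}\label{sec:pre}

\subsection{Open-Loop Stability}

Let $\Lt$ be the space of square-integrable real vector signals on $[0,\infty)$. Let $\Gamma_\tau$ be truncation to $[0,\tau]$, and let $\Le$ be the space of signals whose truncations all lie in $\Lt$. Write $\|x\|_\tau=\|\Gamma_\tau x\|$. The Euclidean norm is $|\cdot|$, the largest singular value is $\sv$, and $j=\sqrt{-1}$.

A system is a causal operator on $\Le$ that maps $0$ to $0$. It is (finite-gain) stable if its $\Lt$ gain $\|\cdot\|$ is finite, and then $\|\Delta x\|_\tau\le\|\Delta\|\,\|x\|_\tau$ by causality. FDLTI systems are identified with proper real rational matrices. The stable ones form $\RH$, and their gain is $\|F\|_\infty=\max_{\omega\in[0,\infty]}\sv(F(j\omega))$.

A system is incrementally stable if it is Lipschitz in $\|\cdot\|_\tau$, uniformly in $\tau$. It is strongly causal if, for inputs that agree up to a given time, its incremental gain over a sufficiently short subsequent interval is arbitrarily small \cite[Definition~1]{ZKQ20}. We need only the following standard examples. A stable linear system is incrementally stable. An FDLTI system is strongly causal if and only if it is strictly proper. A constant matrix times a delay is strongly causal.

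\subsection{Closed-Loop Stability}

For a $p\times m$ plant $P$ and an $m\times p$ controller $C$, both FDLTI, put
\[
\G_P=\begin{bmatrix}I\\P\end{bmatrix}\Le,\qquad
\G'_C=\begin{bmatrix}C\\I\end{bmatrix}\Le,\qquad
\G^2_P=\G_P\cap\Lt,\qquad \G'^2_C=\G'_C\cap\Lt .
\]
Their loop is well-posed if each $d\in\Le$ can be written uniquely as $d=x-z$ with $x\in\G_P$ and $z\in\G'_C$, and $x,z$ depend causally on $d$. The map $d\mapsto x$ is then the Gang of Four matrix
\[
Q:=P\,\#\,C=\begin{bmatrix}I\\P\end{bmatrix}(I-CP)^{-1}\begin{bmatrix}I&-C\end{bmatrix},
\]
and the loop is stable if $Q\in\RH$. In that case the formula shows that $Q$ is a bounded idempotent on $\Lt$ with range $\G^2_P$ and kernel $\G'^2_C$. Likewise, each $Q(j\omega)$ with $\omega\in[0,\infty]$ is an idempotent matrix of rank $m$.

\subsection{Gap Metric}

The gap between closed subspaces $\M,\N$ of a Hilbert space is $\gamma(\M,\N)=\|\Pi_\M-\Pi_\N\|$, where $\Pi$ denotes orthogonal projection. Clearly $\gamma(\M^\perp,\N^\perp)=\gamma(\M,\N)$. The ball $\mathcal{B}(P,r)$ consists of the FDLTI systems $\tilde P$ with $\gamma(\G^2_P,\G^2_{\tilde P})\le r$. Inverse graphs give the same ball, since exchanging the two components of a signal is unitary.

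\section{Main Results: Robust Networked Stabilization}\label{sec:main}

\subsection{Cascaded Two-Port NCS}

Fix $P$, $C$, an integer $l\ge1$, and radii $r_p,r_c,r_1,\dots,r_l\in[0,1)$. An \emph{admissible NCS} consists of $\tilde P\in\mathcal{B}(P,r_p)$, $\tilde C\in\mathcal{B}(C,r_c)$ and transmission operators $T_i=I+\Delta_i$ for $1\le i\le l$. Here $\Delta_i$ is a possibly nonlinear system on $\Le^{m+p}$ that is strongly causal and incrementally stable, with $\|\Delta_i\|\le r_i$.

An external input $d$ may be injected at any of the ports $k=0,\dots,l$. A \emph{trajectory at port $k$} is a family of signals $x_0,\dots,x_k,z_k,\dots,z_l\in\Le$ such that
\begin{equation}\label{eq:traj}
\begin{gathered}
x_0\in\G_{\tilde P},\qquad x_i=T_ix_{i-1}\quad(1\le i\le k),\qquad d=x_k-z_k,\\
z_i=T_iz_{i-1}\quad(k<i\le l),\qquad z_l\in\G'_{\tilde C}.
\end{gathered}
\end{equation}

\begin{definition}\label{def:stable}
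The NCS is \emph{well-posed} if, at each port, every $d\in\Le$ determines a unique trajectory, and does so causally. It is \emph{stable} if, in addition, the maps from $d$ to all signals of the trajectory have finite gain.
\end{definition}

This is the stability notion of \cite[Definition~6]{ZKQ20}. The input used there is $d$ up to the signs of its two components. The outputs used there are signals of the trajectory, altered at port $k$ by a component of $d$. It does not matter which of these signals are recorded, because
\begin{equation}\label{eq:equiv}
(1-r_i)\|w\|_\tau\le\|T_iw\|_\tau\le(1+r_i)\|w\|_\tau ,\qquad w\in\Le .
\end{equation}
We keep the standing assumption of \cite[Section~2.2]{ZKQ20} that all perturbed loops are well-posed.

\subsection{Main Theorem: Robust Stability Condition}

Put $r_0=r_p$ and $r_{l+1}=r_c$, and write
\[
\alpha_i=\arcsin r_i,\qquad \alpha=\sum_{i=0}^{l+1}\alpha_i,\qquad \beta=\arcsin\|Q\|_\infty^{-1}.
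\]

\begin{definition}\label{def:exc}
The data are \emph{exceptional} if all of the following hold:
\begin{enumerate}
\item[(i)] $\sv(Q(j\omega))<\|Q\|_\infty$ for every finite $\omega$;
\item[(ii)] one of $P,C$ is strictly proper, and the gap radius of the other equals $\|Q\|_\infty^{-1}$;
\item[(iii)] all the remaining radii, including $r_1,\dots,r_l$, are zero.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:main}
Let $P$ or $C$ be strongly causal, let $P\,\#\,C\in\RH$, and let every admissible NCS be well-posed. Suppose that the data are not exceptional. Then every admissible NCS is stable if and only if $\alpha<\beta$, that is,
\begin{equation}\label{eq:arcsin}
\arcsin r_p+\arcsin r_c+\sum_{k=1}^l\arcsin r_k<\arcsin\|P\,\#\,C\|_\infty^{-1}.
\end{equation}
When \eqref{eq:arcsin} holds, every trajectory at every port $k$ satisfies
\begin{equation}\label{eq:gain}
\max\{\|x_k\|_\tau,\|z_k\|_\tau\}\le\frac{\|d\|_\tau}{\sin(\beta-\alpha)},\qquad\tau>0 .
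\end{equation}
\end{theorem}

Exceptional data have $\alpha=\beta$, so excluding them does not restrict the ``if'' part. The equivalence is stated in \cite[Theorem~1]{ZKQ20} without this exclusion. The next proposition, proved in Appendix~\ref{app}, shows that Theorem~\ref{thm:main} covers every case in which that statement is true.

\begin{proposition}\label{prop:exc}
If $P\,\#\,C\in\RH$ and the data are exceptional, then every admissible NCS is well-posed and stable, although \eqref{eq:arcsin} fails.
\end{proposition}

\section{Example: An NCS with Peak Gain at Infinite Frequency}\label{sec:ex}

Let $P=0$, $C(s)=s/(s+1)$ and $l=1$. Then
\[
\sv(Q(j\omega))^2=1+\frac{\omega^2}{1+\omega^2}.
\]
Hence $\beta=\pi/4$, and the peak is reached only at $\omega=\infty$, even though $P$ is strictly proper.

If $r_c=1/\sqrt2$ and $r_p=r_1=0$, the data are exceptional. By Proposition~\ref{prop:exc}, the NCS is robustly stable with equality in \eqref{eq:arcsin}.

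If instead $r_1=1/\sqrt2$ and $r_p=r_c=0$, Theorem~\ref{thm:main} applies, and its proof produces
\[
\Delta_1(s)=\frac{e^{-s}}{2}\begin{bmatrix}-1&0\\1&0\end{bmatrix}.
\]
For an input $d$ at port $1$, the plant input $u$ obeys
\[
\Bigl(1-\tfrac12e^{-s}\bigl(1+C(s)\bigr)\Bigr)u=\begin{bmatrix}1&-C(s)\end{bmatrix}d .
\]
The factor on the left tends to zero along $s=2\pi nj$, so the gain from $d$ to $u$ is infinite.

\section{Derivation of the Main Result}\label{sec:der}

\subsection{Angles and Interpolation}

For nonzero vectors of a real or complex Hilbert space, let
\[
\theta(x,y)=\arccos\frac{|\langle x,y\rangle|}{\|x\|\,\|y\|}\in[0,\pi/2].
\]
Projecting $x$ onto the line through $y$ gives
\begin{equation}\label{eq:sine}
\min_\lambda\|x-\lambda y\|=\|x\|\sin\theta(x,y).
\end{equation}
For subspaces, $\theta(\M,\N)$ is the infimum of $\theta(x,y)$ over nonzero $x\in\M$ and $y\in\N$. The following two lemmas are elementary and well known.

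\begin{lemma}\label{lem:angle}
The following statements hold.
\begin{enumerate}
\item[(a)] $\theta(x,z)\le\theta(x,y)+\theta(y,z)$.
\item[(b)] If $x\ne0$ and $\|y-x\|\le r\|x\|$ with $r<1$, then $y\neq0$ and $\theta(x,y)\le\arcsin r$.
\item[(c)] A bounded idempotent $A\ne0,I$ satisfies $\sin\theta(\ran A,\ker A)=\|A\|^{-1}$.
\item[(d)] If $\M$ is a closed subspace and $\Delta$ is linear with $\|\Delta\|\le r<1$, then $\gamma(\M,(I+\Delta)\M)\le r$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), rescale to unit vectors with $\langle x,y\rangle,\langle y,z\rangle\ge0$, and use the triangle inequality for the spherical distance $\arccos\re\langle\cdot,\cdot\rangle$. Statement (b) follows from \eqref{eq:sine}. So does (c), because $\|A\|^{-1}$ is the infimum of $\|x-y\|/\|x\|$ over $0\ne x\in\ran A$ and $y\in\ker A$.

For (d), the subspace $\N=(I+\Delta)\M$ is closed because $I+\Delta$ is invertible. By (b) and \eqref{eq:sine}, every unit vector of $\M$ or of $\N$ is within distance $r$ of the other subspace. Thus $(I-\Pi_\M)\Pi_\N$ has norm at most $r$, as do $(I-\Pi_\N)\Pi_\M$ and its adjoint. Therefore
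\begin{align*}
\|(\Pi_\M-\Pi_\N)v\|^2&=\|\Pi_\M(I-\Pi_\N)v\|^2+\|(I-\Pi_\M)\Pi_\N v\|^2\\
&\le r^2\|(I-\Pi_\N)v\|^2+r^2\|\Pi_\N v\|^2=r^2\|v\|^2.\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:interp}
Let $0\le\omega<\infty$, and let $E$ be a complex matrix that is real if $\omega=0$. There is a strictly proper $\Delta\in\RH$ with $\Delta(j\omega)=E$ and $\|\Delta\|_\infty=\sv(E)$.
\end{lemma}

\begin{proof}
For $\omega=0$ take $E/(s+1)$. For $\omega>0$, with entrywise real and imaginary parts, take
\[
\Delta(s)=g(s)\Bigl(g(s)\re E+\frac{s-\omega}{s+\omega}\im E\Bigr),\qquad g(s)=\frac{2\omega s}{(s+\omega)^2}.
\]
Then $\Delta(j\omega)=E$. For real $\nu$ put $t=2\omega\nu/(\omega^2+\nu^2)\in[-1,1]$. The matrix $\Delta(j\nu)$ is a scalar of modulus $|t|$ times
$t\re E+j\im E=\frac{1+t}2E-\frac{1-t}2\overline E$,
so its norm is at most $\sv(E)$.
\end{proof}

\subsection{Proof of the Main Theorem}

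\begin{proof}[Proof of necessity]
Suppose that $\alpha\ge\beta$. We construct linear two-ports $T_0,\dots,T_{l+1}$ whose cascade carries a plant direction into a controller direction. The two outer ones will be absorbed into the plant and the controller.

\medskip\noindent\textit{Step 1: the two-ports.}
By Lemma~\ref{lem:angle}(c), the angle between $\ran Q(j\omega)$ and $\ker Q(j\omega)$ is continuous in $\omega\in[0,\infty]$ and has minimum $\beta$. Fix an $\omega$ at which its value $\psi$ is at most $\alpha$, taking $\omega$ finite if possible. If $\omega=\infty$ is forced, then $\psi=\alpha=\beta$ by continuity, and Definition~\ref{def:exc}(i) holds.

The angle $\psi$ is attained. Hence there are orthonormal vectors $a,b$, real if $\omega\in\{0,\infty\}$, such that the arc $v(t)=a\cos t+b\sin t$ has $v(0)\in\ran Q(j\omega)$ and $v(\psi)\in\ker Q(j\omega)$. Put $v_{-1}=a$, and for $0\le i\le l+1$ put
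\[
\varphi_i=\frac{\psi}{\alpha}\,\alpha_i,\qquad v_i=v(\varphi_0+\dots+\varphi_i),\qquad
E_i=(v_i\cos\varphi_i-v_{i-1})\,v_{i-1}^* .
\]
Then
\begin{equation}\label{eq:E}
\sv(E_i)=\sin\varphi_i\le r_i,\qquad (I+E_i)v_{i-1}=v_i\cos\varphi_i,\qquad Q(j\omega)v_{l+1}=0 .
\end{equation}
If $\omega<\infty$, obtain $\Delta_i$ from $E_i$ by Lemma~\ref{lem:interp}, and set $\omega_n=\omega$ for all $n$. If $\omega=\infty$, take $\Delta_0=E_0$, $\Delta_{l+1}=E_{l+1}$ and $\Delta_i=e^{-s}E_i$ for $1\le i\le l$, and set $\omega_n=2\pi n$. In both cases $\|\Delta_i\|\le r_i$, $\Delta_i(j\omega_n)=E_i$ and $\omega_n\to\omega$. Moreover, $\Delta_1,\dots,\Delta_l$ are strongly causal and incrementally stable. Each $T_i=I+\Delta_i$ has a stable inverse, given by its Neumann series.

\medskip\noindent\textit{Step 2: the plant and controller.}
Define
\[
\begin{bmatrix}X\\Y\end{bmatrix}=T_0\begin{bmatrix}I\\P\end{bmatrix},\qquad
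\begin{bmatrix}V\\W\end{bmatrix}=T_{l+1}^{-1}\begin{bmatrix}C\\I\end{bmatrix},\qquad
\tilde P=YX^{-1},\qquad\tilde C=VW^{-1}.
\]
If $X(\infty)$ and $W(\infty)$ are invertible, then $\tilde P$ and $\tilde C$ are proper, with $\G_{\tilde P}=T_0\G_P$ and $T_{l+1}\G'_{\tilde C}=\G'_C$. The same identities hold for the $\Lt$ graphs, so the NCS is admissible by Lemma~\ref{lem:angle}(d).

For $\omega<\infty$, both $X(\infty)$ and $W(\infty)$ are identity matrices. For $\omega=\infty$, put $\mathcal U=\mathbb R^m\times\{0\}$. If $X(\infty)$ is singular, then $I+E_0$ maps a nonzero vector of $\ran Q(\infty)$ into $\mathcal U^\perp$. If $W(\infty)$ is singular, then $I+E_{l+1}$ maps a nonzero vector of $\mathcal U$ into $\ker Q(\infty)$. By Lemma~\ref{lem:angle}(b), these two events imply, respectively,
\[
\theta(\ran Q(\infty),\mathcal U^\perp)\le\alpha_0,\qquad
\theta(\mathcal U,\ker Q(\infty))\le\alpha_{l+1}.
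\]
Let $P$ be strictly proper, so that $\ran Q(\infty)=\mathcal U$. The first inequality reads $\pi/2\le\alpha_0$, which is false. The second reads $\alpha\le\alpha_{l+1}$, which would make the data exceptional. If $C$ is strictly proper, then $\ker Q(\infty)=\mathcal U^\perp$, and the two inequalities exchange roles.

\medskip\noindent\textit{Step 3: instability.}
Let $H=T_{l+1}\cdots T_0$. For $f\in\Lt$, the signals
\[
x_0=T_0Qf\in\G_{\tilde P},\qquad z_l=T_{l+1}^{-1}(I-Q)HQf\in\G'_{\tilde C}
\]
generate a trajectory at port $l$ with input $d=T_{l+1}^{-1}QHQf$. If the NCS were stable, some constant $\kappa$ would therefore satisfy $\|Qf\|\le\kappa\|QHQf\|$ for all $f\in\Lt$. Taking real and imaginary parts extends this to complex $f$.

Choose $f(t)=\sqrt{2\epsilon}\,e^{(j\omega_n-\epsilon)t}a$, whose energy spectrum is a Poisson kernel centered at $\omega_n$. Letting $\epsilon\downarrow0$ gives
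\[
|Q(j\omega_n)a|\le\kappa\,|Q(j\omega_n)(I+E_{l+1})\cdots(I+E_0)Q(j\omega_n)a| .
\]
Now let $n\to\infty$. Since $Q(j\omega)a=a$, the left side tends to $1$, while the right side tends to $0$ by \eqref{eq:E}. Hence this admissible NCS is not stable.
\end{proof}

\begin{proof}[Proof of sufficiency]
Suppose that $\alpha<\beta$. Fix an admissible NCS, and put $\beta_0=\beta-\alpha_0-\alpha_{l+1}>0$.

\medskip\noindent\textit{Step 1: the gap uncertainties, in $\Lt$.}
Write $\M=\G^2_P$, $\N=\G'^2_C$, $\tilde\M=\G^2_{\tilde P}$ and $\tilde\N=\G'^2_{\tilde C}$. The idempotent $Q$ has range $\M$ and kernel $\N$. Its adjoint has range $\N^\perp$, kernel $\M^\perp$ and the same norm. By Lemma~\ref{lem:angle}(c),
\[
\theta(\M,\N)=\theta(\M^\perp,\N^\perp)=\beta .
\]
A nonzero $x\in\tilde\M$ satisfies $\|x-\Pi_\M x\|\le r_p\|x\|$, so it makes an angle of at most $\alpha_0$ with a vector of $\M$. The same holds for $\tilde\N$ and $\N$, with $\alpha_{l+1}$. It also holds for the orthogonal complements, whose gaps are the same. By the triangle inequality,
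\[
\theta(\tilde\M,\tilde\N)\ge\beta_0,\qquad\theta(\tilde\M^\perp,\tilde\N^\perp)\ge\beta_0 .
\]
The first inequality and \eqref{eq:sine} give
\begin{equation}\label{eq:soft}
\|x\|\sin\beta_0\le\|x-z\|,\qquad x\in\tilde\M,\ z\in\tilde\N,
\end{equation}
so $\tilde\M+\tilde\N$ is closed. The second gives $\tilde\M^\perp\cap\tilde\N^\perp=\{0\}$, so this sum is dense. Thus $\tilde\M+\tilde\N=\Lt$.

\medskip\noindent\textit{Step 2: truncation.}
Let $x\in\G_{\tilde P}$, $z\in\G'_{\tilde C}$ and $\tau>0$. By Step~1, $\Gamma_\tau(x-z)=x'-z'$ for some $x'\in\tilde\M$ and $z'\in\tilde\N$. The loop of $\tilde P$ and $\tilde C$ is well-posed, being an admissible NCS with all $\Delta_i=0$. Its inputs $x-z$ and $x'-z'$ agree on $[0,\tau]$, and hence so do its responses $x$ and $x'$. By \eqref{eq:soft},
\[
\|x\|_\tau\sin\beta_0\le\|x'\|\sin\beta_0\le\|x'-z'\|=\|x-z\|_\tau .
\]
Since $\G'_{\tilde C}$ is linear, we may replace $z$ by any real multiple of it. Then \eqref{eq:sine} yields
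\begin{equation}\label{eq:hard}
\theta(\Gamma_\tau x,\Gamma_\tau z)\ge\beta_0\qquad\text{whenever }\Gamma_\tau x\neq0\text{ and }\Gamma_\tau z\ne0 .
\end{equation}

\medskip\noindent\textit{Step 3: the nonlinear channels.}
Consider a trajectory \eqref{eq:traj} and a horizon $\tau$. If $\Gamma_\tau x_k$ or $\Gamma_\tau z_k$ is zero, then \eqref{eq:gain} is trivial. Otherwise all the truncated signals $\Gamma_\tau x_i$ and $\Gamma_\tau z_i$ are nonzero, by \eqref{eq:equiv}. Since $\|T_iw-w\|_\tau\le r_i\|w\|_\tau$, Lemma~\ref{lem:angle}(b) shows that the truncated signals on the two sides of channel $i$ make an angle of at most $\alpha_i$. By \eqref{eq:hard} and the triangle inequality,
\[
\beta_0\le\theta(\Gamma_\tau x_0,\Gamma_\tau z_l)\le\theta(\Gamma_\tau x_k,\Gamma_\tau z_k)+\sum_{i=1}^l\alpha_i .
\]
Thus $\theta(\Gamma_\tau x_k,\Gamma_\tau z_k)\ge\beta-\alpha$. As $d=x_k-z_k$, formula \eqref{eq:sine} gives \eqref{eq:gain}. The other signals of the trajectory are then bounded through \eqref{eq:equiv}, so the NCS is stable.
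\end{proof}

\begin{remark}
The proof of \eqref{eq:gain} uses nothing about the channels beyond $\|\Delta_iw\|_\tau\le r_i\|w\|_\tau$. Under \eqref{eq:arcsin}, and provided that the loop of $\tilde P$ and $\tilde C$ is well-posed, the bound therefore holds for every trajectory even if the $\Delta_i$ are discontinuous or not strongly causal.
\end{remark}

\section{Conclusions and Future Work}\label{sec:conc}

Under the hypotheses of \cite{ZKQ20}, the arcsine condition reduces to the triangle inequality for angles. Applied on each finite horizon, this inequality gives sufficiency and a gain bound. Its equality case, a subdivided arc at one frequency, gives necessity for all data except those of Definition~\ref{def:exc}, for which necessity is false.

Well-posedness has been assumed here, as in \cite{ZKQ20}. Since the gain bound does not require continuous channels, a natural next question is when trajectories exist for discontinuous ones, such as logarithmic quantizers.

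\appendix
\section{Proof of Proposition~\ref{prop:exc}}\label{app}

We use the following standard facts on normalized right coprime factorizations \cite{Vid85,GS90}. For FDLTI systems $P$ and $C$, one has $\G^2_P=G\Lt$ and $\G'^2_C=K\Lt$, where $G,K\in\RH$ are isometric at every point of the imaginary axis. The upper block of $G(\infty)$ and the lower block of $K(\infty)$ are invertible. The loop is stable if and only if $[\,G\ \ K\,]$ is invertible in $\RH$.

\begin{proof}
By Lemma~\ref{lem:angle}(c), $\sv(I-Q(j\omega))=\sv(Q(j\omega))$, so the plant and the controller play symmetric roles. We may thus assume that $P$ is strictly proper and $r_c=\|Q\|_\infty^{-1}$. An admissible NCS is then just the loop of $P$ and some $\tilde C\in\mathcal B(C,r_c)$. It is well-posed because $P(\infty)=0$.

Let $G,K,\tilde K$ be the factors above for $P,C,\tilde C$, and suppose that this loop is unstable. The matrix $[\,G\ \ \tilde K\,]$ is block triangular and invertible at infinity. Hence there are a finite $\lambda$ with $\re\lambda\ge0$ and a unit vector $\eta$ such that
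\[
\eta^*G(\lambda)=0,\qquad\eta^*\tilde K(\lambda)=0 .
\]

For $\re\mu>0$, consider the unit vector $f(t)=\sqrt{2\re\mu}\,e^{-\bar\mu t}\eta$ in the complexification of $\Lt$. The adjoint of the isometry $K$ maps $f$ to $\sqrt{2\re\mu}\,e^{-\bar\mu t}K(\mu)^*\eta$. So the orthogonal projection of $f$ onto $\G'^2_C$ has norm $|\eta^*K(\mu)|$, and likewise for $\tilde C$. The gap bound gives $|\eta^*K(\mu)|\le|\eta^*\tilde K(\mu)|+r_c$. Letting $\mu\to\lambda$, we obtain
\[
|\eta^*K(\lambda)|\le r_c .
\]

Let $J,L\in\RH$ be the block rows of $[\,G\ \ K\,]^{-1}$, so that $GJ=Q$ and $KL=I-Q$. Since $\eta^*G(\lambda)=0$, we have $\eta^*=\eta^*K(\lambda)L(\lambda)$, and therefore $\sv(L(\lambda))\ge1/r_c$. On the other hand, Definition~\ref{def:exc}(i) gives
\[
\sv(L(j\omega))=\sv(I-Q(j\omega))=\sv(Q(j\omega))<1/r_c\qquad\text{for all real }\omega .
\]
The matrix $L(\lambda)$ is either one of the values $L(j\omega)$ or a Poisson average of them. Hence $\sv(L(\lambda))<1/r_c$, a contradiction.
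\end{proof}

\end{document}
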